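# A Nearly Full Convex Table Can Force Θ(√n) Running Buffers: Symmetry Breaking in the In-Place Rearrangement of Identical Cylinders

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that rearranges objects on a table may have to keep some of them off the table for a while. For $n$ identical cylinders, Gao, Feng, Huang and Yu showed that $\Theta(\sqrt n)$ such *running buffers* are needed in the worst case, provided that objects stand on the table only at start and goal poses. Practical planners also park objects elsewhere on the table, and robots can push. We show that these abilities do not lower the order of the worst case, even on a convex table without obstacles.

We prove that there are arbitrarily large centrally symmetric convex hexagonal tables with the following property. If $N$ is the capacity of the table, then *all* arrangements of at least $N-c\sqrt N$ cylinders fall into two classes, which are exchanged by a half-turn. Every plan from one class to the other has more than $c\sqrt N$ cylinders off the table at some moment. Hence, at these fillings, a uniformly random instance needs $\Theta(\sqrt n)$ buffers with probability at least $1/2$.

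The main tool is an inequality for disc packings: compressing a hexagonal packing by $\delta$ along a strip that it fits exactly wastes area at least of order $\delta^{1/5}$ per row. The tables are specially proportioned and the constant $c>0$ is very small. Rectangular tables remain open.

## 1 Introduction

Anyone who has reorganized a crowded tray of cans knows three ways of making room. One can take a few cans out, set a can down in a free spot, or shove many cans at once. Only the first needs storage outside the tray. A designer of a robotic cell has to provide this storage in advance, and would like to know whether the other two can replace it.

Gao, Feng, Huang and Yu [1] introduced the minimum number of running buffers (MRB) to measure this storage. For $n$ unlabeled identical cylinders they proved the tight worst-case bound $\Theta(\sqrt n)$. Their lower bound is a property of a *dependency graph*, which records the overlaps between start and goal poses, and it assumes that no other pose on the table is used. The applications in [1] and [2], in contrast, are *in place*: objects are parked wherever they fit. The dependency graph then gives no lower bound. A planner may compact the objects into a hexagonal packing and use the freed area as storage.

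A lower bound for in-place rearrangement must therefore control every dense packing that a planner could build. This is easy on a table with pockets that hold objects in prescribed positions. A convex table has no pockets, and its densest packings are in general unknown. We show that convex tables can nevertheless force the full $\sqrt n$ requirement. The contributions are as follows.

- **A tight bound for in-place rearrangement.** Over convex tables with at most $n$ identical cylinders, the worst-case MRB is $\Theta(\sqrt n)$. The lower bound allows unlimited regrasping, parking at arbitrary poses, and arbitrary simultaneous pushing.
- **An obstruction that affects every nearly full arrangement.** On the hexagonal tables of Theorem 1, no arrangement within $c\sqrt N$ of the capacity $N$ can be turned into its own half-turn image with $c\sqrt N$ buffers. At these fillings, at least half of all instances, by volume, need $\Theta(\sqrt n)$ buffers. The small MRB values observed in [1] for random instances of density at most $0.6$ thus do not persist up to capacity on every convex table.
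- **A compression inequality.** We construct vector fields that are divergence-free on every perfect hexagonal grain, whatever its rotation, and whose divergence is controlled by the wasted area. They show that a misfit of size $\delta$ along an exactly fitting strip costs area at least $c\delta^{1/5}$ per row (Lemma 5). No assumption is made on the defects of the packing.

**Paper organization.** Sec. 2 reviews related work. Sec. 3 defines the problem, states the main theorem and describes the tables. Sec. 4 analyzes the structure of dense arrangements. Sec. 5 proves the lower bound, and Sec. 6 lists open problems. Two technical lemmas are proved in the appendix.

## 2 Related Work

Tabletop rearrangement with overhand grasps was analyzed by Han et al. [3], who minimize the total number of buffers. Bereg and Dumitrescu [4] bound the number of lifts for discs in the unbounded plane. Running buffers are the subject of [1]. Planners for in-place rearrangement include [2, 5, 6]. Halperin et al. [7] minimize the space needed to reconfigure discs by translations, and Abrahamsen et al. [8] prove that sliding unit discs in a polygon is PSPACE-hard. The $\Omega(\sqrt n)$ bound of [1] is the closest earlier result to ours.

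Obstructions to pushing are studied for the hard-disc model. Böröczky [9] and Kahle [10] construct sparse packings in which no single disc can move, and Höllmer et al. [11] examine their effect on Markov chains. These are exceptional configurations that depend on individual contacts. Our obstruction applies to all nearly full arrangements on the table and survives the removal of any $c\sqrt N$ discs. Fejes Tóth, Kuperberg and Kuperberg [12] study packings that cannot be improved by replacing a bounded number of members. In our setting every disc may move, and only the number absent at one time is limited.

On the structural side, we start from Oler's inequality [13, 14]. We use a local form of it, in which triangles are treated as in the Delaunay proof of Thue's theorem by Chang and Wang [15]. Local lattice charts are standard in crystallization theory [16]. Interfaces between grains have been analyzed for the sticky-disc energy [17], which charges a fixed amount for each broken contact. Wasted area does not do so, and arbitrarily cheap deformations must be handled. Our vector fields use the Piola identity and are in the spirit of the calibrations of Jin and Kohn [18].

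## 3 Preliminaries

### 3.1 In-Place Rearrangement with External Buffers

Objects are discs of diameter $1$. We describe a table by the compact set $K$ of feasible disc centers. Every convex polygon $K$ arises in this way, from the table obtained by moving each of its sides outward by $1/2$. An *arrangement* is a subset of $K$ with pairwise distances at least $1$. The *capacity* $N$ is the largest size of an arrangement.

A *plan* is a finite sequence of operations of three kinds.

1. A *pick* removes a disc from the table.
2. A *place* puts a removed disc at any collision-free pose.
3. A *push* moves all discs on the table along any continuous path of arrangements.

Each disc that is off the table occupies a running buffer. The gripper counts as one buffer.

**Problem 1 (In-place running buffer minimization).** Given arrangements $\mathcal A_1,\mathcal A_2$ of $n$ discs, find a plan from $\mathcal A_1$ to $\mathcal A_2$ that minimizes the largest number of discs off the table at one time. Denote the minimum by $\mathrm{MRB}(\mathcal A_1,\mathcal A_2)$.

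The upper bound in [1, Sec. 5.2] says the following. For any two arrangements of $n$ discs in the plane, the goals can be ordered so that, for every $j$, the first $j$ goals overlap at most $j+O(\sqrt n)$ starts. It has two routine consequences. The second uses the shifting technique of Hochbaum and Maass [19].

**Proposition 1.** *On any table, $\mathrm{MRB}=O(\sqrt n)$. If $n<N$, then also $\mathrm{MRB}=O(N/(N-n))$.*

*Proof.* For the first bound, clear the goals in the order above, and put picked discs on cleared goals whenever possible.

For the second, let $Z$ be an arrangement of $N$ discs and put $r=4N/(N-n)$. Some translate of the square grid of side $r$ has at most $N-n$ points of $Z$ at distance less than $1$ from its lines. Delete these points to obtain $Z'$, so that $|Z'|\ge n$. Each overlap between $\mathcal A_1$ and $Z'$ lies within one grid square, and a square holds $O(r^2)$ points.

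Process the squares one at a time, in decreasing order of their number of points of $Z'$ minus their number of points of $\mathcal A_1$. Within a square use the order from [1], after equalizing the two numbers with distant dummy poses. This moves $\mathcal A_1$ to a subset of $Z'$ with $O(r)$ buffers. The same holds for $\mathcal A_2$, and two $n$-subsets of $Z'$ are joined by direct moves. ∎

So an instance can need order $\sqrt N$ buffers only if $n=N-O(\sqrt N)$. Our main result shows that this does happen.

**Theorem 1.** *There are constants $c,C>0$ such that, for every sufficiently large integer $H$, some centrally symmetric convex hexagonal table has capacity $N\in[H^2,CH^2]$ and the following properties. Let $\rho$ be its half-turn, and let $N-c\sqrt N\le n\le N$.*

1. *The arrangements of $n$ discs split into two classes that are exchanged by $\rho$. If $\mathcal A_1$ and $\mathcal A_2$ lie in different classes, then $\mathrm{MRB}(\mathcal A_1,\mathcal A_2)>c\sqrt N$. In particular, $\mathrm{MRB}(\mathcal A,\rho\mathcal A)>c\sqrt N$ for every arrangement $\mathcal A$ of $n$ discs.*
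2. *The arrangements of $n$ discs have positive volume. If $\mathcal A_1,\mathcal A_2$ are drawn independently from the uniform distribution, or from any $\rho$-invariant distribution, then $\mathrm{MRB}(\mathcal A_1,\mathcal A_2)>c\sqrt N$ with probability at least $1/2$.*

Together with Proposition 1, this shows that the worst-case MRB over convex tables with at most $n$ discs is $\Theta(\sqrt n)$. The same holds for labeled discs, since two buffers suffice to permute labels.

### 3.2 The Tables

Put $h=\sqrt3/2$ and
$$a=(1,0),\qquad b=(\tfrac12,h),\qquad d=(\tfrac12,-h),\qquad \Lambda=\mathbb Za+\mathbb Zb .$$
The functions $\xi=x-y/\sqrt3$ and $\omega=x+y/\sqrt3$ are integers on $\Lambda$. Write $\Lambda_v=\Lambda-va$ for the lattice shifted left by the *offset* $v$.

The parameters are reals $0<\nu\le\sigma<0.01$ and $0<\zeta<0.1$, and integers $M\ge100$ and $H$. Put $L=MH$ and $m=\lfloor\zeta H\rfloor$, and define
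$$E=\{0\le y\le hH,\ \ -\sigma\le\xi\le L+\sigma,\ \ \omega\ge m\},\qquad \rho(z)=(L-\nu)a+Hb-z,$$
$$K=E\cap\rho E=\{0\le y\le hH,\ \ -\sigma\le\xi\le L-\nu+\sigma,\ \ m\le\omega\le L+H-\nu-m\}.$$
Thus $K$ is a parallelogram with its two acute corners clipped. We call the sides of $E$ and $K$ *walls*. The polygon $E$ does not depend on $\nu$, and it agrees with $K$ on $x\le0.95L$. Note that $\rho\Lambda_v=\Lambda_{\nu-v}$.

The *left window* is the part of $K$ with $L/10\le x\le L/5$. The *right window* is its image under $\rho$. The *middle window* has the same length and is centered at the center of $K$.

The idea is as follows. The horizontal walls fit $H+1$ lattice rows exactly, and the long slanted walls admit every offset in $[0,\nu]$. The short left wall fits only offset $0$, and the short right wall fits only offset $\nu$. A lattice with an intermediate offset loses discs at both ends. We will choose $\nu$ so that two partial misfits cost more than one full misfit, and so that compressing the packing to satisfy both ends costs more still. The best way to absorb a misfit is unknown, so $\nu$ will come from a pigeonhole argument.

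Until the proof of Theorem 1, the constants $c,C$ and those in $O(\cdot)$ are absolute, and $H$ is sufficiently large in terms of $\zeta,\sigma,M$ and a small tolerance $\tau$.

## 4 Structural Analysis

### 4.1 Excess and Distortion

Let $\Omega$ be $E$ or $K$. An arrangement $Q\subset\Omega$ is *saturated* if every point of $\Omega$ is at distance less than $1$ from $Q$. Every arrangement extends to a saturated one.

For saturated $Q$, fix a Delaunay triangulation and define two kinds of *cells*.

- The *triangles* are the Delaunay triangles whose circumcenters lie in $\Omega$.
- Walk along a wall, infinitesimally outside $\Omega$. If the Voronoi regions of $p$ and $q$ are met consecutively, then $pq$ is a Delaunay edge, called a *wall edge*. The *trapezoid* between $pq$ and its orthogonal projection to the wall is a cell. It may have zero area.

Away from the corners of $\Omega$, the wall edges bound the union of the triangles, and the cells tile $\Omega$. We discard the $O(1)$ cells within distance $10$ of a corner.

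Define the *excess* $e$ and the *distortion* $\mu$ of a triangle by
$$e=\text{area}-\tfrac h2,\qquad \mu=\text{longest side}-1 .$$
For a trapezoid with wall edge $pq$, whose base is the projection of $pq$, put
$$e=\text{area}+\tfrac h2(\text{base}-1),\qquad \mu=|pq|-1+\text{larger distance of $p,q$ from the wall}.$$
Finally, for any arrangement $Q\subset\Omega$, define its *deficiency* by
$$\Delta(Q)=\operatorname{area}(\Omega)+\tfrac h2\operatorname{perimeter}(\Omega)-h|Q| .$$

**Lemma 1.** *Let $Q$ be saturated.*

1. *Every cell satisfies $0\le e\le C\mu$ and $\mu\le2$.*
2. *The total excess is $\Delta(Q)+O(1)$.*
3. *With $O(1)$ exceptions near the corners, the distortion of a cell is at most $C$ times the total excess of that cell and the cells sharing a vertex with it.*

The proof is in the appendix.

### 4.2 A Calibration

Let $Q$ be saturated. Choose a translate of $\Lambda$ as the *reference lattice*, and move the origin so that it becomes $\Lambda$. Fix a small absolute constant $\kappa>0$.

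A triangle $T$ is *regular* if there is an affine bijection $D$ from $T$ to a face of the triangular lattice whose linear part $A$ satisfies $\alpha:=\|A-I\|<\kappa$. The map $D$ is unique up to a translation in $\Lambda$. On a regular triangle define the *phase* and the *weight* by
$$\phi(z)=z-D(z)\in\mathbb R^2/\Lambda,\qquad w(T)=1-\alpha/\kappa .$$
Other triangles have weight $0$. At a vertex $p$ we have $\phi(p)\equiv p$. The phase is continuous across a side shared by two regular triangles, since both send the side vector to the same unit vector of $\Lambda$.

A triangle is within $O(\mu)$ of a unit equilateral triangle. This gives the following facts.

- **(P1)** On a regular triangle, $A$ is within $O(\mu(T))$ of a rotation.
- **(P2)** If triangles $T,T'$ share a side, then $|w(T)-w(T')|\le C(\mu(T)+\mu(T'))$.
- **(P3)** If a triangle $T$ shares a side with a trapezoid $T'$, then $1-w(T)\le C(\mu(T)+\mu(T'))$.

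For (P2), suppose that $T$ is regular and both distortions are small, and map $T'$ to the neighboring lattice face. The two linear parts then differ by $O(\mu(T)+\mu(T'))$. For (P3), note that every wall is parallel to $a$, $b$ or $d$.

Let $G$ be a smooth $\Lambda$-periodic function, and let $\|G\|$ be the supremum of its first and second derivatives. Define
$$V=w\,(I+\operatorname{adj}A)\,\nabla G(\phi)$$
on regular triangles, and $V=0$ on the other triangles. Here $\operatorname{adj}$ is the adjugate.

Two identities govern this field. Let $J$ be the quarter-turn. Since $(\operatorname{adj}A)^{\mathsf T}J=JA$, the flux of $V$ across a side with vector $t$, in the direction $Jt$, is
$$w\;J(t+At)\cdot\big(\text{mean of }\nabla G(\phi)\text{ on the side}\big). \tag{1}$$
Apart from the weight, this depends only on the side.

Next, $I+\operatorname{adj}A=\operatorname{adj}(I+A)$ in dimension two. So inside a regular triangle
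$$\operatorname{div}V=w\operatorname{tr}\big(D^2G(\phi)\,S\big),$$
where $S$ is the symmetric part of $(I-A)\operatorname{adj}(I+A)$. For every vector $t$,
$$(t+At)\cdot S(t+At)=\det(I+A)\,\big(|t|^2-|At|^2\big). \tag{2}$$
In particular $S=0$ when $A$ is a rotation, and $\|S\|=O(\mu)$ by (P1).

For $u\in\{a,b,d\}$ put $S_u=u\cdot Su$. The vector $t=A^{-1}u$ is a side of $T$, so $|t|\ge1$, and $t+At=2u+O(\alpha)$. By (2),
$$S_u=\tfrac14\det(I+A)\,(|t|^2-1)+O(\alpha\mu),$$
with a constant independent of $\kappa$. For small $\kappa$ we conclude that
$$S_u\ge-C\alpha\mu\quad\text{for each }u,\qquad \max_uS_u\ge\mu . \tag{3}$$

Call $G$ *$B$-admissible* if $|\nabla G|\le B$, $D^2G\succeq-BI$, and every regular triangle satisfies
$$\int_T\operatorname{tr}\big(D^2G(\phi)S\big)\ge-B\mu(T).$$

**Lemma 2.** *Let $G$ be $B$-admissible.*

1. *Let $R$ be a polygonal region in the union of the triangles. Let $\mu_R$ be the total distortion of the triangles meeting $R$, and $\mu_{\rm cut}$ that of the triangles whose interior meets $\partial R$. The outflow of $V$ through $\partial R$ is at least $-CB\mu_R-C\|G\|\mu_{\rm cut}$.*
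2. *Let a wall have inward unit normal $\mathbf n$, and suppose that $\mathbf n\cdot\nabla G\ge g$ on the line containing the wall. Consider a wall edge between a triangle $T$ and a trapezoid $T'$ of this wall. The inflow into $T$ through this edge is at least $2g-CB(\mu(T)+\mu(T'))$.*

*Proof.* For part 1, apply the divergence theorem in each piece $T\cap R$. Whole triangles are handled by admissibility, and cut triangles by $\|S\|=O(\mu)$. By (1) and (P2), the two fluxes across an interior side differ by $O(B(\mu(T)+\mu(T')))$.

For part 2, put $\bar\mu=\mu(T)+\mu(T')$. We may assume that $\bar\mu$ is small, since $|V|=O(B)$ and $g\le B$. Then $T$ is regular, $w=1-O(\bar\mu)$, and $J(t+At)=2\mathbf n+O(\bar\mu)$ in (1). The map $D$ sends the edge to a lattice edge parallel to the wall. So, modulo $\Lambda$, the phase on the edge lies within distance $\bar\mu$ of the line of the wall, on its inner side. Since $D^2G\succeq-BI$, we get $\mathbf n\cdot\nabla G(\phi)\ge g-B\bar\mu$ on the edge. ∎

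### 4.3 Clean Sections

A *section* is a polygonal curve $\Gamma=\{(\gamma(y),y):0\le y\le hH\}$ inside one of the three windows, where $\gamma$ is $\frac12$-Lipschitz. Consider the points of $\Lambda_v$ in the strip $0\le y\le hH$ that lie within distance $10$ of $\Gamma$. We say that $\Gamma$ is *$(\tau,v)$-clean* for an arrangement $Q$ if all but at most $\tau H$ of these points are within $\tau$ of a point of $Q$. A clean section stays clean when discs are added.

Suppose that $Q$ is saturated and $\Gamma$ is $(\tau,v)$-clean. No further disc fits into a slightly perturbed patch of the lattice. Therefore all but $O(\tau H)$ of the cells within distance $7$ of $\Gamma$ are triangles whose vertices are within $\tau$ of those of a face of $\Lambda_v$. It follows that
$$\text{the cells within distance $7$ of $\Gamma$ have total distortion and excess } O(\tau H). \tag{4}$$
Suppose also that $\Lambda_v$ is the reference lattice translated by $oa$. On the triangles just described, $\alpha=O(\tau)$ and $\phi=oa+O(\tau)$. If $G$ is even in $y$, this gives
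$$\text{rightward flux of $V$ through }\Gamma=2hH\,\partial_xG(oa)+O(\tau H\|G\|). \tag{5}$$

**Lemma 3.** *For every small $\tau>0$ there is $M$ such that the following holds for large $H$. If $Q\subset K$ is an arrangement with $\Delta(Q)\le H$, then each window contains a section that is $(\tau/2,v)$-clean for $Q$ for some $v$.*

*Proof.* Extend $Q$ to a saturated $Q^*$. By Lemma 1, $Q^*$ has total distortion $O(H)$, and $|Q^*\setminus Q|=O(H)$. Use $\Lambda$ as the reference lattice, fix a window, and let $\eta>0$ be small.

*Step 1: most triangles lie at the heights of lattice rows.* Call a triangle *aligned* if it is regular and, at one of its points, the second coordinate $\phi_2$ is within $\eta$ of $h\mathbb Z$. Take $G=\frac h{2\pi}\sin(2\pi y/h)$, which is $O(1)$-admissible. The vertical component of $V$ is
$$V_2=w\,(1+A_{11})\cos(2\pi\phi_2/h),$$
and $0\le w(1+A_{11})\le(1-\alpha/\kappa)(2+\alpha)\le2$. So $V_2\le2$ everywhere, and $V_2\le2-c\eta^2$ on triangles that are not aligned.

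Apply Lemma 2 to the part of the window that lies above the bottom wall edges and below a height $y\in[2,hH-2]$. On the bottom wall we may take $g=1$. A wall edge has length at most $1+\mu$, so there are at least $L/10-O(H)$ bottom wall edges. The two vertical sides carry flux $O(H)$. Hence
$$\int V_2(x,y)\,dx\ge2\cdot\tfrac L{10}-O(H).$$
Integrating over $y$ shows that the window meets $O(H^2/\eta^2+L)=O(H^2/\eta^2)$ triangles that are not aligned.

*Step 2: choosing the section.* Let $\lambda=3a-b=(\frac52,-h)$ and $\lambda^\perp=(h,\frac52)$. Since $\lambda\cdot\Lambda\subset\frac12\mathbb Z$, the function
$$\Psi(z)=\lambda\cdot(z+D(z))\bmod\tfrac12$$
is well defined on regular triangles and continuous across their common sides. Its level lines have directions $t$ with $t+At\parallel\lambda^\perp$. For small $\kappa$ they are $\frac12$-Lipschitz graphs over the $y$-axis, because $h/\frac52<\frac12$.

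By (P3), for large $M$, at least $cL$ bottom wall edges in the central half of the window belong to regular triangles. From each point of these edges follow the level line upward, for as long as it stays in regular triangles. Ignore the finitely many lines that hit a vertex. Measure sets of lines by the transversal measure $|d\Psi|$. The total measure is at least $cL$. The lines do not merge, so those passing through a given triangle have measure $O(1)$.

For a triangle $T$, let $\bar\mu(T)$ be the total distortion of the cells within distance $20$ of $T$, plus the number of points of $Q^*\setminus Q$ within that distance. Then $\sum_T\bar\mu(T)=O(H)$. By Markov's inequality there is a line such that
$$\sum_{T\text{ on the line}}\bar\mu(T)=O(1/M)$$
and only $O(H/(M\eta^2))$ of its triangles are not aligned.

By (P3) and (P2), every triangle on this line has weight $1-O(1/M)$, and so does any triangle sharing a side with one of them. Thus the line continues until it reaches a wall edge at the top. Extend it vertically to the two walls. The result is a section $\Gamma$.

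*Step 3: the offset is constant along $\Gamma$.* In the direction $t$ of the line,
$$(t+At)\cdot\partial_t\phi=(t+At)\cdot(t-At)=|t|^2-|At|^2=O(\mu|t|^2).$$
So, for a continuous lift of $\phi$, the quantity $\lambda^\perp\cdot\phi$ varies by $O(1/M)$ along the whole line. Choose $v$ so that its initial value is $\lambda^\perp\cdot(-va)$.

On an aligned triangle of the line there is an integer $j$ for which $\phi+j\lambda$ has second coordinate $O(\eta+1/M)$. Adding $j\lambda$ does not change the product with $\lambda^\perp$. Hence $\phi\equiv-va+O(\eta+1/M)$ modulo $\Lambda$, and the vertices of the triangle are within $O(\eta+1/M)$ of $\Lambda_v$.

Within distance $20$ of this triangle, all distortions are $O(1/M)$ and $Q^*$ agrees with $Q$. So every point of $\Lambda_v$ within distance $12$ of the triangle is within $O(\eta+1/M)$ of $Q$, apart from $O(1)$ points near the ends of $\Gamma$. This accounts for all but $O(H/(M\eta^2)+1)$ of the lattice points within distance $10$ of $\Gamma$. Take $\eta=c\tau$ and $M\ge C\tau^{-3}$. ∎

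### 4.4 The Cost of Compression

The inward normals of the two left walls are $\mathbf n_1=(h,-\frac12)$ and $\mathbf n_2=(h,\frac12)$. We need a function $G$ that produces a fixed inflow when such a wall is displaced inward by $\delta$, and little outflow when it is displaced outward. A bound on all second derivatives would give only $B=O(1/\delta)$. The signs in (3) allow a much smaller $B$.

**Lemma 4.** *For every sufficiently small $\delta>0$ there is a $C\delta^{-1/5}$-admissible function $G$, even in $y$, with $\nabla G(0)=0$ and $\|G\|=O(1/\delta)$, that has the following property. For $\mathbf n\in\{\mathbf n_1,\mathbf n_2\}$, on the line $\mathbf n\cdot z=oh$,*
$$\mathbf n\cdot\nabla G\ge\begin{cases}c&\text{if }\delta\le o\le0.55,\\ 0&\text{if }0\le o\le\delta,\\ -C|o|/\sqrt\delta&\text{if }-0.05\le o\le0.\end{cases}$$

The construction is in the appendix. For a saturated arrangement $Q$ and a section $\Gamma$, let $X(Q,\Gamma)$ be the total excess of the cells lying to the left of $\Gamma$, divided by $H$.

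**Lemma 5 (Compression).** *Let $Q$ be saturated in $E$ or $K$, let $\Gamma$ be $(\tau,v)$-clean, and let $\delta>0$ be sufficiently small.*

1. *If $\delta\le v\le2\sigma$, then $X(Q,\Gamma)\ge c\,\delta^{1/5}\big(\zeta-C\sigma/\sqrt\delta-C\tau/\delta\big)$.*
2. *If $\sigma+\delta\le v\le0.55$, then $X(Q,\Gamma)\ge c\,\delta^{1/5}(1-C\tau/\delta)$.*
3. *The bound in part 2 also holds if a window to the left of that of $\Gamma$ contains a $(\tau,v')$-clean section $\Gamma'$ with $\delta\le v-v'\le0.55$.*

*Proof.* Use $\Lambda_v$ as the reference lattice and $G$ from Lemma 4. Let $R$ be the part of the union of the triangles to the left of $\Gamma$. In part 3, take instead the part between $\Gamma'$ and $\Gamma$. By Lemma 1 and (4), the cells meeting $R$ have total distortion $O((X+\tau)H)$, where $X=X(Q,\Gamma)$. The cut triangles have total distortion $O(\tau H)$.

By (5) and $\nabla G(0)=0$, the outflow through $\Gamma$ is $O(\tau H/\delta)$. Since $G$ is periodic and even in $y$, we have $\partial_yG=0$ on both horizontal walls, so Lemma 2 applies there with $g=0$. The corners contribute $O(\delta^{-1/5})$.

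Let $Y$ be the main term of the inflow from the left. This is the sum of the terms $2g$ over the left wall edges, or in part 3 the main term of (5) for $\Gamma'$. Lemma 2 gives
$$Y\le C\delta^{-1/5}XH+C\tau H/\delta . \tag{6}$$

Relative to a row of the reference lattice, the short left wall has displacement $o=v$ and the long left wall has $o=v-\sigma$. The short wall has at least $c\zeta H$ wall edges, and the long wall has between $cH$ and $CH$.

In part 1 we obtain $Y\ge c\zeta H-C\sigma H/\sqrt\delta$. In part 2 we obtain $Y\ge cH$. In part 3, put $o=v-v'$. The point $oa$ lies on both lines $\mathbf n_i\cdot z=oh$, and $a=(\mathbf n_1+\mathbf n_2)/\sqrt3$. Hence $\partial_xG(oa)\ge c$, and again $Y\ge cH$. Substituting in (6) proves the lemma. ∎

## 5 The Lower Bound on MRB

Let $q=3^{-j}$, where $j$ is a sufficiently large absolute constant, and set
$$\zeta=q^9,\qquad\sigma=q^{40},\qquad s_0=q^{61},\qquad\tau=q^{80}.$$
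Take $M$ from Lemma 3, and then let $H$ be large.

### 5.1 Choosing the Table

For $0<s\le\sigma$, define the cost of a misfit of at least $s$ at one end by
$$F(s)=\inf X(Q,\Gamma).$$
The infimum is over saturated arrangements $Q\subset E$, their Delaunay triangulations, and sections $\Gamma$ in the left window that are $(\tau,v)$-clean for some $v\in[s,2\sigma]$. The function $F$ is nondecreasing and does not depend on $\nu$.

**Lemma 6.** *There is $s\in[s_0,\sigma/3]$ such that $f=F(s)$ satisfies*
$$F(3s)<1.94f,\qquad q^{22}\le f\le Cq\,s^{1/5}. \tag{7}$$

*Proof.* Saturate $\Lambda_\sigma\cap E$. To the left of a vertical section in the left window, only $O(\zeta H)$ cells, all near the short wall or a corner, have nonzero excess. So $F(\sigma)\le C_1\zeta$ for an absolute constant $C_1$.

Apply part 1 of Lemma 5 with $\delta=s_0$. Both $\sigma/\sqrt{s_0}=q^{9.5}$ and $\tau/s_0=q^{19}$ are much smaller than $\zeta$. Therefore
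$$F(s_0)\ge c\,\zeta s_0^{1/5}=c\,q^{21.2}>C_1q^{21.6}=C_1\zeta\,(s_0/\sigma)^{3/5}.$$
Among $s_0,3s_0,9s_0,\dots,\sigma$, let $s$ be the largest number with $F(s)>C_1\zeta(s/\sigma)^{3/5}$. Then $3s\le\sigma$, and
$$F(3s)\le C_1\zeta\,(3s/\sigma)^{3/5}<3^{3/5}F(s)<1.94F(s).$$
Finally, $f\ge F(s_0)\ge q^{22}$, and $f\le F(3s)\le2C_1\zeta(s/\sigma)^{1/5}=2C_1q\,s^{1/5}$. ∎

We now fix the table $K$ by setting
$$\nu=3s-2\tau .$$

### 5.2 Paying at One End

**Lemma 7.** *Some arrangement in $K$ has deficiency at most $1.95fH$.*

*Proof.* By Lemma 6 there are a saturated $Q\subset E$ and a $(\tau,v)$-clean section $\Gamma$ in the left window with $v\in[3s,2\sigma]$ and $X(Q,\Gamma)<1.94f$. Put $\theta=v-\nu$, so that $2\tau\le\theta\le2\sigma$. Form a set $Q'$ from the following points:

- the points of $Q$ that are to the left of $\Gamma$ and at distance more than $2$ from it;
- the points of $Q$ within $\tau$ of a point of $\Lambda_v$ that lies on or to the left of $\Gamma$;
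- the points $p+\theta a\in\Lambda_\nu\cap K$, where $p\in\Lambda_v$ lies to the right of $\Gamma$.

We check that $Q'$ is an arrangement. A collision could only come from neighboring points $p',p\in\Lambda_v$, with $p'$ on or to the left of $\Gamma$ and $p$ to its right. Since $\Gamma$ is $\frac12$-Lipschitz, $(p-p')\cdot a>-h/2$. This product belongs to $\{\pm\frac12,\pm1\}$, so it is at least $\frac12$. The corresponding points of $Q'$ are therefore at distance at least $1+\theta/2-\tau\ge1$.

Saturate $Q'$ in $K$. This adds points only within distance $3$ of $\Gamma$ or near the corners. We bound the excess in three regions.

- More than $7$ to the left of $\Gamma$, we may keep the cells of $Q$. Their excess is less than $1.94fH$.
- The section $\Gamma$ is $(2\sigma,v)$-clean for $Q'$. By (4), the cells within distance $7$ of it have excess $O(\sigma H)$.
- Further right, the arrangement is $\Lambda_\nu$. It has a row on each horizontal wall and on the short right wall, and it leaves a gap of width $h\sigma$ at the long right wall. The excess there is $O(\sigma H)$.

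Since $\sigma\le q^{18}f$, Lemma 1 completes the proof. ∎

### 5.3 The Two Classes

Call an arrangement $Q\subset K$ *full* if $\Delta(Q)\le1.99fH$. By Lemma 7,
$$\text{every arrangement of at least $N-0.04fH$ discs is full.} \tag{8}$$
By Lemma 3, a full arrangement has clean sections in all three windows. From now on offsets are taken in $(-\frac12,\frac12]$.

**Lemma 8.** *Let $Q$ be full. Consider all $v$ for which the middle window contains a $(\tau,v)$-clean section. These offsets lie in $[\nu-2\sigma,2\sigma]$, and either all of them are less than $\nu/2$ or all of them are greater than $\nu/2$.*

*Proof.* We may assume that $Q$ is saturated. Its total excess is less than $2fH$, by Lemma 1.

Let a section in any window be $(\tau,v)$-clean. If $v>2\sigma$, then part 2 of Lemma 5 with $\delta=\sigma$ gives total excess at least $c\sigma^{1/5}H$. This contradicts (7), because $q$ is small. The same argument applied to $\rho Q$ excludes $\nu-v>2\sigma$. So every such $v$ lies in $[\nu-2\sigma,2\sigma]$.

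Fix clean sections $\Gamma_L$ and $\Gamma_R$ in the left and right windows, with offsets $v_L$ and $v_R$. Let $v$ be the offset of any clean section in the middle window. If $v-v_L\ge s/4$ or $v_R-v\ge s/4$, then part 3 of Lemma 5 with $\delta=s/4$ gives total excess at least $cs^{1/5}H$. This again contradicts (7). Hence
$$v_R-s/4<v<v_L+s/4 . \tag{9}$$

Suppose that $v_L\ge s$ and $\nu-v_R\ge s$. Extending $Q$ to a saturated arrangement in $E$ does not affect the cells to the left of $\Gamma_L$. So their excess is at least $F(s)H=fH$. The same argument for $\rho Q$ shows that the cells to the right of $\Gamma_R$ have excess at least $fH$. The total is then at least $2fH$, a contradiction.

Therefore $v_L<s$ or $v_R>\nu-s$. In the first case, (9) gives $v<5s/4<\nu/2$ for every middle offset $v$. In the second case, it gives $v>\nu-5s/4>\nu/2$ for every middle offset $v$. ∎

The two alternatives of Lemma 8 define two *classes* of full arrangements. The half-turn preserves the middle window and sends offset $v$ to $\nu-v$. So it exchanges the classes.

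**Lemma 9.** *Let $Q$ and $Q'$ be full. Suppose that $Q'$ arises from $Q$ by adding one disc, by removing one disc, or by moving every disc by at most $\tau/2$. Then $Q$ and $Q'$ belong to the same class.*

*Proof.* By Lemma 3, some section in the middle window is $(\tau/2,v)$-clean for $Q$. Since $\tau H/2\ge1$, it is $(\tau,v)$-clean for both $Q$ and $Q'$. ∎

*Proof of Theorem 1.* The capacity of $K$ satisfies $H^2\le N\le CMH^2$. The numbers $q$ and $M$ are now fixed and $f\ge q^{22}$. So there is a constant $c>0$, independent of $H$, with $2c\sqrt N\le0.04fH$.

Let $n\ge N-c\sqrt N$, and consider a plan with at most $c\sqrt N$ running buffers. By (8), the arrangement on the table is full at all times. Each push can be divided into finitely many steps in which no disc moves by more than $\tau/4$. By Lemma 9, the class never changes. This proves part 1 for $K$.

To obtain positive volume, dilate $K$ about its center by a factor slightly greater than $1$, keeping the size of the discs. Call the result $K^+$. By compactness, if the factor is close enough to $1$, every arrangement in $K^+$ can be turned into an arrangement in $K$ by moving each disc by at most $\tau/8$. In particular, the capacity is unchanged.

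Give each arrangement of at least $N-2c\sqrt N$ discs in $K^+$ the class of such an approximation. Lemma 9 shows that this is well defined. It also shows that the class is unchanged by a pick, a place, or a step of size $\tau/4$ within this range. So part 1 holds for $K^+$, which we take as the table of the theorem.

Dilating an arrangement in $K$ by an intermediate factor makes all constraints in $K^+$ strict. Hence the arrangements of $n$ discs in $K^+$ have positive volume. The two classes are relatively open and are exchanged by $\rho$, so each has probability $1/2$ under any $\rho$-invariant distribution. Two independent samples lie in different classes with probability $1/2$. This proves part 2. ∎

## 6 Conclusions

For identical cylinders, parking and pushing cannot always replace external storage. On suitable convex tables filled to within $c\sqrt N$ of capacity, order $\sqrt N$ running buffers are needed for at least half of all instances. By Proposition 1, both the number of buffers and the range of fillings have the largest possible order. For the hard-disc model on these tables and at these fillings, it follows that no connected component of the configuration space carries more than half of the volume.

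The result has limits. The tables have a large, though bounded, aspect ratio. The parameter $\nu$ is one of a bounded list of explicit values, but the proof does not say which. The constant $c$ is far too small for practical use.

Two questions seem natural. Does a square table also force $\Omega(\sqrt n)$ buffers, for example for turning a hexagonal packing by a quarter-turn? This appears to require control of packings along a wall that is perpendicular to the lattice rows. And what is the true dependence on $\delta$ in Lemma 5? We have not tried to optimize the exponent $1/5$.

## References

[1] K. Gao, S. W. Feng, B. Huang, and J. Yu, "Minimizing running buffers for tabletop object rearrangement: Complexity, fast algorithms, and applications," arXiv:2304.01764, 2023.

[2] K. Gao, D. Lau, B. Huang, K. E. Bekris, and J. Yu, "Fast high-quality tabletop rearrangement in bounded workspace," in *ICRA*, 2022. arXiv:2110.12325.

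[3] S. D. Han, N. M. Stiffler, A. Krontiris, K. E. Bekris, and J. Yu, "Complexity results and fast methods for optimal tabletop rearrangement with overhand grasps," *Int. J. Robotics Research*, vol. 37, pp. 1775–1795, 2018.

[4] S. Bereg and A. Dumitrescu, "The lifting model for reconfiguration," *Discrete Comput. Geom.*, vol. 35, pp. 653–669, 2006.

[5] A. Krontiris and K. E. Bekris, "Efficiently solving general rearrangement tasks: A fast extension primitive for an incremental sampling-based planner," in *ICRA*, pp. 3924–3931, 2016.

[6] Y. Labbé, S. Zagoruyko, I. Kalevatykh, I. Laptev, J. Carpentier, M. Aubry, and J. Sivic, "Monte-Carlo tree search for efficient visually guided rearrangement planning," *IEEE Robotics and Automation Letters*, vol. 5, pp. 3715–3722, 2020.

[7] D. Halperin, M. van Kreveld, G. Miglioli-Levy, and M. Sharir, "Space-aware reconfiguration," arXiv:2006.04402, 2020.

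[8] M. Abrahamsen, K. Buchin, M. Buchin, L. Kleist, M. Löffler, L. Schlipf, A. Schulz, and J. Stade, "Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings," arXiv:2412.21017.

[9] K. Böröczky, "Über stabile Kreis- und Kugelsysteme," *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, vol. 7, pp. 79–82, 1964.

[10] M. Kahle, "Sparse stable configurations of hard discs in a box," arXiv:0908.1830, 2009.

[11] P. Höllmer, N. Noirault, B. Li, A. C. Maggs, and W. Krauth, "Sparse hard-disk packings and local Markov chains," arXiv:2109.13343, 2021.

[12] G. Fejes Tóth, G. Kuperberg, and W. Kuperberg, "Highly saturated packings and reduced coverings," arXiv:math/9511225, 1995.

[13] N. Oler, "An inequality in the geometry of numbers," *Acta Math.*, vol. 105, pp. 19–48, 1961.

[14] J. H. Folkman and R. L. Graham, "A packing inequality for compact convex subsets of the plane," *Canad. Math. Bull.*, vol. 12, pp. 745–752, 1969.

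[15] H.-C. Chang and L.-C. Wang, "A simple proof of Thue's theorem on circle packing," arXiv:1009.4322, 2010.

[16] F. Theil, "A proof of crystallization in two dimensions," *Comm. Math. Phys.*, vol. 262, pp. 209–236, 2006.

[17] M. Friedrich, L. Kreutz, and B. Schmidt, "Emergence of rigid polycrystals from atomistic systems with Heitmann–Radin sticky disk energy," *Arch. Ration. Mech. Anal.*, vol. 240, pp. 627–698, 2021.

[18] W. Jin and R. V. Kohn, "Singular perturbation and the energy of folds," *J. Nonlinear Sci.*, vol. 10, pp. 355–390, 2000.

[19] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, pp. 130–136, 1985.

## Appendix

### A Local Form of Oler's Inequality

*Proof of Lemma 1.* **Triangles.** By saturation, a triangle has circumradius less than $1$. Its sides have length at least $1$, so all its angles exceed $30^\circ$, and its largest angle $\gamma$ lies in $[60^\circ,120^\circ)$. If $\ell_1,\ell_2$ are the sides at this angle, then
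$$e=\tfrac12\ell_1\ell_2\sin\gamma-\tfrac h2\ \ge\ \tfrac h2(\ell_1\ell_2-1)+\tfrac12(\sin\gamma-h)\ \ge0 . \tag{10}$$

**Trapezoids.** The ends of a wall edge lie on a half-circle of radius less than $1$ centered on the wall. The edge has length $\ell\in[1,2)$, so it subtends more than $60^\circ$ and makes an angle $\beta<60^\circ$ with the wall. Its projection therefore has length between $\frac12$ and $2$. If $y_0$ is the smaller distance of its ends from the wall, then
$$e=\ell\cos\beta\,\big(y_0+\tfrac\ell2\sin\beta+\tfrac h2\big)-\tfrac h2\ \ge\ \tfrac{y_0}2+\tfrac h4(\ell-1)+\tfrac12\big(\cos\beta\,(\sin\beta+h)-h\big). \tag{11}$$
The last term is strictly concave on $[0^\circ,60^\circ]$ and vanishes at both ends. So $e\ge0$. For both kinds of cell, the bounds $e\le C\mu$ and $\mu\le2$ follow directly from the definitions. This proves part 1.

**Counting.** The angles of each cell at points of $Q$ sum to $180^\circ$. For a trapezoid, including a degenerate one, they are measured from the outward normal of the wall. The angles around each point of $Q$ away from the corners sum to $360^\circ$. So there are $2|Q|+O(1)$ cells. Summing the definitions of $e$ gives part 2.

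**Distortion.** If $\gamma\le119^\circ$, or respectively $\beta\le59^\circ$, then (10) and (11) give $e\ge c\mu$. In the two remaining cases it suffices to find excess at least $c$ in the cell or in a neighbor.

Suppose that $\gamma>119^\circ$. The longest side then exceeds $1.7$. Let $T'$ be the cell across this side. If $T'$ is a trapezoid, (11) gives $e(T')\ge c$. If $T'$ is a triangle, the Delaunay property implies that its angle opposite the common side is less than $61^\circ$. Either this is its largest angle, and then $e(T')\ge c\mu(T')\ge c$. Or the common side is adjacent to its largest angle, and then (10) gives $e(T')\ge c$.

Suppose that $\beta>59^\circ$. Let $p$ be the end of the edge that is farther from the wall, and suppose that both trapezoids at $p$ have very small excess. By (11), both have $y_0$ close to $0$, $\ell$ close to $1$, and $\beta$ close to $0^\circ$ or $60^\circ$. So $p$ is at distance close to $h$ from the wall. The other ends of the two wall edges are close to the wall, at distance close to $\frac12$ on either side of the projection of $p$. Every point of the wall within distance $1$ of $p$ is then strictly closer to one of these ends than to $p$. This is impossible, because the Voronoi region of $p$ meets the wall and $Q$ is saturated. This proves part 3. ∎

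### Construction of the Test Function

*Proof of Lemma 4.* Put $\varepsilon=\sqrt\delta$, and let $r$ denote the distance to $\Lambda$. Formulas used on $r\le1/5$ are written near the origin and extended periodically. Choose smooth functions of one variable as follows.

- $\chi$ is nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.
- $\psi$ is convex, with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[\delta/2,\infty)$, and $\psi''=O(1/\delta)$.
- $P$ is $1$-periodic, with $P(0)=0$, $P'=1$ on $[-0.05,0.55]$, and $P'\ge-1.8$. It exists because $0.4\cdot1.8>0.6$.

Define
$$G_1(z)=\sum_{u\in\{a,b,d\}}\psi(u\cdot z),\qquad G_2=P(\xi)+P(\omega),\qquad \Theta=\varepsilon^{-2/5}(\varepsilon^2+r^2)^{-3/10}.$$
Let $G_0$ be a function of $r$ with $\nabla G_0(z)=\chi(10r)\,\Theta\,z$. It is constant for $r\ge1/5$. For a large absolute constant $C_0$, put
$$G=\chi(r/\varepsilon)\,G_1+\big(1-\chi(r/\varepsilon)\big)G_2+C_0G_0 .$$
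Note that $\Theta\le1/\varepsilon$ everywhere. On $r\le2\varepsilon$ we have $\Theta\ge c/\varepsilon$ and $|G_1-G_2|=O(r)$. It follows that $G$ is smooth, periodic and even in $y$, with
$$\nabla G(0)=0,\qquad|\nabla G|=O(\delta^{-1/5}),\qquad\|G\|=O(1/\delta).$$

*Step 1: the Hessian.* For $r\ge1/10$ we have $\|D^2G\|=O(\delta^{-1/5})$. For $r\le1/10$,
$$D^2G=C_0D^2G_0+\chi(r/\varepsilon)\sum_u\psi''(u\cdot z)\,uu^{\mathsf T}+O(1+\Theta), \tag{12}$$
where the error does not depend on $C_0$. In this range the eigenvalues of $D^2G_0$ are
$$\Theta\qquad\text{and}\qquad\Theta\Big(1-\frac{3r^2}{5(\varepsilon^2+r^2)}\Big)\in\big[\tfrac25\Theta,\Theta\big].$$
So $D^2G\succeq-C\delta^{-1/5}I$ everywhere, once $C_0$ is large.

Every symmetric $2\times2$ matrix $W$ equals $\sum_uc_u\,uu^{\mathsf T}$, where $c_u=\frac43\,u\cdot Wu-\frac13\operatorname{tr}W$. Each $c_u$ is at least the smaller eigenvalue minus one third of the larger. For $W=D^2G_0$ this gives $\Theta/15\le c_u\le2\Theta$. By (3), for small $\kappa$,
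$$\operatorname{tr}(D^2G_0\,S)\ge c\,\Theta\mu\qquad\text{on } r\le1/10. \tag{13}$$

*Step 2: admissibility.* Let $T$ be regular, and evaluate $r$ and $\Theta$ at the phase. The negative contribution of the term with $\psi''(u\cdot z)$ in (12) is
$$I_u=\max(-S_u,0)\int_T\chi(r/\varepsilon)\,\psi''(u\cdot\phi).$$
It vanishes unless $r\le2\varepsilon$ somewhere on $T$. In that case $r\le2\varepsilon+2\alpha\le1/10$ on all of $T$, and we claim that
$$I_u\le C\mu+C\mu\int_T\Theta, \tag{14}$$
with $C$ independent of $C_0$.

The function $u\cdot\phi$ is affine on $T$, with gradient $p=(I-A)^{\mathsf T}u$. Since $\int\psi''=1$ and $T$ has diameter at most $2$,
$$|p|\int_T\psi''(u\cdot\phi)\le2 .$$
By (P1), there is a rotation $R_0$ with $\|A-R_0\|\le C_2\mu$. We distinguish two cases.

- Suppose that $\alpha\ge4C_2\mu$. The matrix $I-R_0$ is a multiple of a rotation, so $|p|\ge\|I-R_0\|-C_2\mu\ge\alpha/2$. By (3), $-S_u\le C\mu|p|$. Hence $I_u\le C\mu$.
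- Suppose that $\alpha<4C_2\mu$. Then (3) and $\psi''=O(1/\delta)$ give $I_u\le C\mu^2/\varepsilon^2$. Also $S_u=p\cdot\operatorname{adj}(I+A)u=O(|p|)$, so $I_u\le C$. Thus $I_u\le C\min(1,\mu/\varepsilon)$. On the other hand, throughout $T$,
$$\mu\Theta\ge c\,\mu\,\varepsilon^{-2/5}(\varepsilon+\mu)^{-3/5}\ge c\min(1,\mu/\varepsilon).$$

This proves (14). For large $C_0$, the positive term $C_0\operatorname{tr}(D^2G_0S)$, bounded below in (13), absorbs both the last term of (14) and the error $O(\Theta\mu)$ coming from (12). All remaining terms are $O(\delta^{-1/5}\mu)$. So $G$ is $C\delta^{-1/5}$-admissible.

*Step 3: the normal derivative.* By symmetry take $\mathbf n=\mathbf n_1$. Consider the line $\mathbf n\cdot z=oh$, which is the line $\xi=o$, for $-0.05\le o\le0.55$. On this line
$$\mathbf n\cdot\nabla G_2=\tfrac1h\big(P'(\xi)+\tfrac12P'(\omega)\big)\ge0.1 .$$
This settles the points with $r\ge1/5$, where $\nabla G=\nabla G_2$.

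The line comes within $1/5$ only of lattice points with $\xi=0$. So at the remaining points we may assume that the nearest lattice point is the origin. Since $\mathbf n\cdot a=\mathbf n\cdot d=h$ and $\mathbf n\cdot b=0$,
$$\mathbf n\cdot\nabla G_1=h\big(\psi'(a\cdot z)+\psi'(d\cdot z)\big)\ge0 .$$
We have $a\cdot z+d\cdot z=3o/2$. So this expression is at least $h$ when $o\ge\delta$. Finally,
$$\mathbf n\cdot\nabla G=\chi(r/\varepsilon)\,\mathbf n\cdot\nabla G_1+\big(1-\chi(r/\varepsilon)\big)\,\mathbf n\cdot\nabla G_2+oh\Big[C_0\,\chi(10r)\,\Theta+\chi'(r/\varepsilon)\frac{G_1-G_2}{\varepsilon r}\Big].$$
The second term in the bracket is $O(1/\varepsilon)$ and is supported on $r\le2\varepsilon$. For large $C_0$ the bracket therefore lies between $0$ and $C/\varepsilon$. The three stated bounds follow. ∎
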